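# Optimal sample complexity for matching markets with relative feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a matching market with relative feedback, each arm picks one of its applicants according to an unknown Plackett–Luce model, and the players see only who is picked. Kong, Zhang, Huang, Zhang and Li showed that $N$ players facing $K$ arms can identify the player-optimal stable matching, with probability $1-\delta$, in $O(NK\epsilon^{-2}\log(NK2^N/(\delta\epsilon^4)))$ rounds, where $\epsilon$ is the arms' preference gap. We give a decentralized algorithm that needs only
$$O\left(\frac{n\log(2n/\delta)+\log\log(4/\epsilon)}{\epsilon^2}\right),\qquad n=\min\{N,K\},$$
rounds, and we prove that both terms are necessary. When a lower bound $\epsilon$ on the gap is known, the minimax sample complexity is $\Theta(n\epsilon^{-2}\log(n/\delta))$.

*Keywords:* Multi-armed bandits, Stable matching, Relative feedback, Sample complexity

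## 1. Introduction

Two-sided matching markets describe how workers are assigned to employers and students to schools. The standard solution concept is stability, and the Gale–Shapley (GS) algorithm computes the stable matching that is best for the proposing side [2]. When preferences have to be learned from repeated interaction, the market becomes a bandit problem with competing players [3].

Kong et al. [1] introduced a version in which the arms choose stochastically and the players observe only the winners. Their online GS algorithm repeats each GS step until its outcome is statistically clear. Their main theorem bounds the number of rounds by
$$O\left(\frac{NK}{\epsilon^2}\log\frac{NK\,2^N}{\delta\epsilon^4}\right).\tag{1}$$
They reduce the factor $NK$ to $\min\{N,K\}$ when all players have the same ranking, and leave the tight rate for general markets open.

In this paper, we determine that rate. Theorem 1 improves (1) by a factor $\Omega(\max\{N,K\})$ for all values of the parameters. For $N=K=n$ and constant $\delta,\epsilon$, the bound falls from $n^3$ to $n\log n$. Theorem 2 gives matching lower bounds, which hold even for centralized algorithms. Theorem 3 gives a further guarantee that ignores near-ties with no effect on the answer.

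GS can take order $NK$ steps, so a better analysis of each step would not suffice. Our algorithm plays only $2n$ steps at a time, after which at most $2n$ players remain active. It then predicts the rest of the run and checks the prediction with a certificate in which each participant appears $O(n)$ times.

## 2. Related work

Most work on bandit learning in matching markets assumes numerical rewards and minimizes regret [3]. Pure exploration with rewards is studied in [4–6]. In particular, Athanasopoulos et al. [6] obtain centralized bounds in terms of an *admissible gap*, building on the partial-information criterion of Rastegari et al. [7]. Theorem 3 borrows these two notions. Liu et al. [8] let a central system schedule Bradley–Terry comparisons on both sides, with the aim of finding any stable matching. Bampis et al. [9] count noiseless comparison queries. To our knowledge, (1) is the best previous bound in the present model.

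One of our subroutines is approximate ranking. A single set of $D$ items can be ranked to accuracy $\eta$ with $O(D\log D/\eta^2)$ sequential comparisons [10], and Chierichetti et al. [11] learn a whole Plackett–Luce model at that cost. We need many rankings at once, with each player at one arm per round, so we prove a load-balanced version. It combines the backtracking search of Feige et al. [12], batch insertion into an approximately sorted list as in Geissmann et al. [13], sorting by wins as in Ajtai et al. [14], and the random delays of Leighton et al. [15].

Our lower bounds use the standard change-of-measure method [16]. The iterated logarithm is a phenomenon found by Farrell [17].

## 3. Setting

We use the model of [1]. There are players $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$, and $n=\min\{N,K\}$. Each player knows its own strict ranking of the arms. Arm $a_j$ has unknown distinct weights $w_{j,i}>0$ and prefers players of larger weight. We call $\theta_{j,i}=\log w_{j,i}$ the *score* of $p_i$ at $a_j$, and omit $j$ when the arm is clear.

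In each round, every player proposes to one arm or abstains (as in [1, Algorithm 2]). An arm $a_j$ with proposer set $S$ picks $p_i\in S$ with probability $\mathrm P^S_{j,i}=w_{j,i}/\sum_{p_{i'}\in S}w_{j,i'}$, independently across arms and rounds. All players observe the winner at every arm. They have no other communication and no shared randomness.

In a *GS step*, each active player proposes to its best arm that has not rejected it. Each arm with proposals keeps one proposer and rejects the rest. A player rejected by all arms becomes inactive. In the *true run*, arms always keep their best proposer. We continue this run until no rejection occurs, also when $N>K$. It ends in the player-optimal stable matching $m^*$ [2].

An arm that has received a proposal always keeps someone. Hence, whatever the arms choose, no player goes beyond its first $n$ arms, and we truncate all rankings there.

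An algorithm has *sample complexity* $T$ on a market if, with probability at least $1-\delta$, it stops within $T$ rounds and outputs $m^*$. Throughout, $C$ denotes absolute constants that may change between occurrences.

## 4. Speculative Gale–Shapley algorithm

The algorithm uses three primitives.

**Tests.** A *duel* is a round in which exactly two players $y,x$ propose to a given arm. Player $y$ wins with probability $\psi(d)=1/(1+e^{-d})$, where $d=\theta_y-\theta_x$. For $\alpha\le1$, an *$\alpha$-test* of $y$ against $x$ repeats this duel. It answers $+$ if the winning frequency of $y$ exceeds $\psi(2.5\alpha)$, answers $-$ if it is below $\psi(-2.5\alpha)$, and answers $0$ otherwise. We call the answer
$$+\ \text{ right if } d>2\alpha,\qquad -\ \text{ right if } d<-2\alpha,\qquad 0\ \text{ right if } |d|\le3\alpha,$$
and wrong otherwise. By Hoeffding's inequality, $O(\alpha^{-2}\log(2/\xi))$ duels make the probability of a wrong answer at most $\xi$.

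**Scheduling.** Suppose each player and each arm occurs at most $\Lambda$ times in a batch of tests. Each test then conflicts with at most $3(\Lambda-1)$ others. Greedy coloring splits the batch into at most $3\Lambda$ groups, each of which can be played in parallel.

**Announcements.** Active players obtain indices as in [1]: those without an index propose to $a_1$, and the winner takes the next index, until a round has no winner. They then speak in groups of at most $n$. Each speaker owns $\lfloor K/n\rfloor$ arms. By proposing to one of them or abstaining, it announces one of at least $\max\{2,K/n\}$ symbols. Thus a bit takes one round, and the name of an arm takes $1+\lceil\log_2n\rceil$ rounds.

A list of players is *$\alpha$-sorted* for an arm if $\theta_x\le\theta_y+\alpha$ whenever $x$ precedes $y$. Lemma 3 below provides a procedure RANK that computes such lists. The two main subroutines are as follows.

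**STEP$(\eta,\xi)$.** The active players repeat their current GS proposals for $\lceil2\eta^{-2}\log(2n/\xi)\rceil$ rounds. The call *succeeds* if, at every arm with proposals, one player's winning frequency exceeds all others by more than $2\eta$. In that case a GS step is performed with these players kept. Otherwise the GS state is unchanged.

**FINISH$(\eta,\xi)$.**

1. The active players announce their remaining rankings. The *candidates* of an arm are the players who list it.
2. RANK$(\eta,\xi/2)$ produces a list of the candidates of each arm.
3. Every player simulates the rest of GS, letting each arm keep the proposer that is latest in its list.
4. Consider each arm $a_j$ and player $y$ such that, in the simulation, $a_j$ rejects someone while keeping $y$. Among all players so rejected, let $x$ be the latest in the list of $a_j$. Run an $\eta$-test of $y$ against $x$ at $a_j$, with error probability $\xi/(4n^2)$.
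5. If all answers are $+$, *accept* the simulated matching. Otherwise leave the GS state unchanged.

**Algorithm 1** Speculative Gale–Shapley (SGS)

> Set $\xi=\delta/(8n^2)$ and start from the initial GS state.
>
> For epochs $k=1,2,\dots$, with $\eta=2^{-k-1}$:
>
> 1. Call STEP$(\eta,\xi/k^2)$, and then call STEP$(\eta,\xi)$ a further $2n-1$ times. End the epoch as soon as a call does not succeed.
> 2. If all $2n$ calls succeeded, call FINISH$(\eta,\xi)$. If it accepts, output its matching.

The GS state carries over between epochs. Every branching decision depends only on public observations, so the players stay synchronized.

### 4.1. Theoretical results

**Definition 1.** Consider the nonempty proposer sets $S$ of all arms $a_j$ in all steps of the true run. As in [1], $\epsilon$ is the smallest of the numbers $\mathrm P^S_{j,i}$ and $|\mathrm P^S_{j,i}-\mathrm P^S_{j,i'}|$, for distinct $p_i,p_{i'}\in S$. Let $\gamma$ be the smallest difference between the two largest probabilities in such a set, with $\gamma=1$ if all sets are singletons. Clearly $\gamma\ge\epsilon$.

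**Theorem 1.** *For every market and every $\delta\in(0,1)$, SGS has sample complexity*
$$O\left(\frac{n\log(2n/\delta)+\log\log(4/\gamma)}{\gamma^2}\right).$$
*If a number $\epsilon_0\in(0,\gamma]$ is known, one epoch with $\eta=\epsilon_0/5$ has sample complexity $O(n\epsilon_0^{-2}\log(2n/\delta))$.*

Let $\mathcal C(\epsilon_0)$ be the class of markets with $N$ players, $K$ arms and $\epsilon\ge\epsilon_0$. Put $\kappa=\lceil N/K\rceil$.

**Theorem 2.** *Let $n\ge7$, $h=\lfloor n/7\rfloor$ and $\delta\le1/4$. The following hold even for centralized algorithms that know all players' rankings.*

*(i) If $\epsilon_0\le1/(20\kappa^2)$, an algorithm with sample complexity $T$ throughout $\mathcal C(\epsilon_0)$ has*
$$T\ge\frac{h}{50\epsilon_0^2}\log\frac h\delta.$$

*(ii) If one algorithm has sample complexity $T(\epsilon_0)$ throughout $\mathcal C(\epsilon_0)$ for every $\epsilon_0>0$, then there are arbitrarily small $\epsilon_0$ with*
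$$T(\epsilon_0)>\frac1{25\epsilon_0^2}\log\log\frac1{5\epsilon_0}.$$

**Corollary 1.** *Under the conditions of Theorem 2(i), the minimax sample complexity on $\mathcal C(\epsilon_0)$ is $\Theta(n\epsilon_0^{-2}\log(n/\delta))$.*

Theorem 2 is proved in Appendix B.

### 4.2. Proof of Theorem 1

We first show that a few GS steps make any market small.

**Lemma 1.** *Whatever the arms choose, at most $2n$ players are active after $2n$ GS steps, and at most $4n^2$ steps contain a rejection.*

*Proof.* A player active after $2n$ steps was rejected fewer than $n$ times, so it was kept more than $n$ times. At most $n$ players are kept per step. Hence at most $2n$ players are active, and at most $2n^2$ rejections remain. Finally, $2n+2n^2\le4n^2$. ∎

**Lemma 2.** *Suppose STEP$(\eta,\xi)$ starts from a state of the true run. With probability at least $1-\xi$, any step it performs is the true one, and it succeeds if $4\eta<\gamma$.*

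*Proof.* At most $n$ arms have proposals. A winning frequency is a difference of two values of an empirical distribution function. By Lemma 7, with probability $1-\xi$ all frequencies are within $\eta$ of their means. An observed lead above $2\eta$ then identifies the best proposer. A true lead of $\gamma>4\eta$ produces such an observed lead. ∎

The next lemma is proved in Appendix A. It assumes nothing about the weights.

**Lemma 3.** *Let $D\ge\max\{n,2\}$ and $\eta\le1$. Suppose at most $D$ players are candidates, each at no more than $n$ publicly known arms. There is a decentralized procedure RANK$(\eta,\xi)$ that always takes $O(D\eta^{-2}\log(D/\xi))$ rounds and, with probability at least $1-\xi$, gives an $\eta$-sorted list of the candidates of every arm.*

**Lemma 4.** *With at most $2n$ active players, FINISH$(\eta,\xi)$ takes $O(n\eta^{-2}\log(2n/\xi))$ rounds. Suppose it starts from a state of the true run. With probability at least $1-\xi$, it accepts no matching other than $m^*$, and it accepts if $4\eta<\gamma$.*

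*Proof.* The announcements take $O(n\log 2n)$ rounds, and Lemma 3 applies with $D=2n$. In item 4, each player–arm pair occurs at most once as $y$ and at most once as $x$. So there are at most $2n^2$ tests, and each player and arm occurs in at most $2n$ of them. Scheduling gives the time bound.

With probability $1-\xi$, all lists are $\eta$-sorted and all these tests are right. An answer $+$ then gives $\theta_y>\theta_x+2\eta$. Any other player $x'$ rejected in favor of $y$ at that arm precedes $x$, so $\theta_{x'}\le\theta_x+\eta<\theta_y$. Thus acceptance implies that every simulated rejection is correct, and the simulation is the true run.

Now let $4\eta<\gamma$. In the true run, a kept player's score exceeds that of each player it beats by at least $\gamma$, because $\log(s/t)\ge s-t$ for $0<t\le s\le1$. By induction on the steps, the lists reproduce the true run. Every test has $d>3\eta$, so its only right answer is $+$. ∎

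*Proof of Theorem 1.* Once no two players propose to the same arm, every STEP succeeds and FINISH accepts, having nothing to test. By Lemma 1, every execution therefore has at most $4n^2+2n\le6n^2$ successful calls to STEP.

Each call to STEP or FINISH, other than the first call of an epoch, directly follows a successful STEP. Hence the error parameters of all calls sum to at most
$$\xi\Big(\sum_{k\ge1}k^{-2}+6n^2\Big)\le\delta.$$
In particular, only the cheap first call of each epoch pays for the unbounded number of epochs.

By Lemma 1, FINISH is called only with at most $2n$ active players. Lemmas 2 and 4 now show that, with probability $1-\delta$, SGS stays on the true run and outputs $m^*$ no later than the first epoch $k^*$ with $4\eta<\gamma$. We have $2^{k^*}\le4/\gamma$, so the number of rounds is at most
$$C\sum_{k\le k^*}4^k\Big(\log k+n\log\frac{2n}\delta\Big)=O\left(\frac{n\log(2n/\delta)+\log\log(4/\gamma)}{\gamma^2}\right).$$
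For known $\epsilon_0$, the choice $\eta=\epsilon_0/5$ satisfies $4\eta<\gamma$ at once. ∎

### 4.3. Discussions

**Range of the lower bound.** In the first GS step, some arm has at least $\kappa$ proposers. Their probabilities, in increasing order, are at least $\epsilon,2\epsilon,\dots$, so every market has $\epsilon\le2/\kappa^2$. Theorem 2(i) thus covers all possible gaps up to a constant factor.

**Cumulative instability.** Over a horizon $T$, run SGS with $\delta=1/T$ and then play its output. The expected number of unstable rounds is $O((n\log(2nT)+\log\log(4/\epsilon))/\epsilon^2)$. This removes the factor $\max\{N,K\}$ from the coefficient of $\log T$, which was left open in [1, Section 4.3].

**Irrelevant near-ties.** Let $\rho\in(0,1]$ be the largest number with the following property: every profile of arm rankings that correctly orders all pairs with score difference at least $\rho$ has player-optimal stable matching $m^*$. This is the analogue of the admissible gap of [6]. Every such profile for the threshold $\gamma$ reproduces the true run, so $\rho\ge\gamma$. A near-tie that arises during GS but cannot change its result makes $\gamma$ small without making $\rho$ small.

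**Theorem 3.** *There is a decentralized algorithm, which does not know $\rho$, with sample complexity*
$$O\left(\frac N{\rho^2}\log\frac{2N\log(6/\rho)}\delta\right).$$

*Proof.* All players announce their truncated rankings, in $O(N\log2n)$ rounds. In epoch $k$, put $\eta=2^{-k}$ and replace each player $y$ by two copies $y^\pm$ with scores $\theta_y\pm\eta$.

A test between copies of different players is an ordinary test with the arguments of $\psi$ shifted by a known amount of at most $2\eta$. It has the same cost up to a constant. A test between copies of one player needs no duels. The load of a player is the sum of the loads of its two copies. Since RANK learns about scores only through tests, we can run RANK$(\eta,\delta/(2k^2))$ on the copies, with $D=2N$.

Record that an arm prefers $x$ to $y$ if $x^-$ follows $y^+$ in its list. Stop when some profile agrees with this epoch's records and all such profiles have the same player-optimal stable matching, and output that matching.

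With probability $1-\delta$, the lists of all epochs are $\eta$-sorted. Each record then implies $\theta_x\ge\theta_y+\eta$, so the true profile agrees with the records and the output is correct. Every pair with $\theta_x-\theta_y>3\eta$ is recorded, so the algorithm stops once $3\eta<\rho$. Summing the cost in Lemma 3 over the epochs proves the bound. ∎

## 5. Unknown preferences of players

Suppose the players must also learn their own rankings from 1-subgaussian rewards. Let $\Delta$ be the smallest difference in mean reward between consecutive arms among any player's best $\min\{N+1,K\}$ arms. Theorem 2 of [1] states that, with probability $1-\delta$, uniform exploration gives all players their correct top-$n$ rankings simultaneously within $O(\max\{N,K\}\Delta^{-2}\log(NK/(\delta\Delta^4)))$ rounds. SGS needs only those rankings. Running both algorithms with confidence parameter $\delta/2$ gives the following.

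**Corollary 2.** *With unknown preferences on both sides, $m^*$ can be identified with sample complexity*
$$O\left(\frac{\max\{N,K\}}{\Delta^2}\log\frac{NK}{\delta\Delta^4}+\frac{n\log(2n/\delta)+\log\log(4/\gamma)}{\gamma^2}\right).$$

## 6. Conclusion

We have determined, up to constant factors, the worst-case cost of learning the player-optimal stable matching from the arms' relative feedback. It depends only on the smaller side of the market, and decentralization costs at most a constant factor. The constants in RANK are very large, and reducing them to a practical size remains open. As in [1], the players are assumed to follow the protocol.

## Appendix A. Proof of Lemma 3

We use the following observation from [14].

**Sorting by wins.** *If a tournament orients correctly every pair whose scores differ by more than $\beta$, then listing the players by increasing number of wins is $2\beta$-sorted.*

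Indeed, if $\theta_x>\theta_y+2\beta$, then $x$ beats $y$ and everyone whom $y$ beats.

### A.1. A search that spreads its tests

Fix an arm, a list $X=(x_1,\dots,x_m)$ with $m\le D$, and a candidate $y\notin X$. Add fictitious entries of score $-\infty$ at positions $s\le0$ and $+\infty$ at positions $s>m$. A test against one of these returns the true sign and uses no duels.

Let $H=\lceil\log_2(D+1)\rceil$, and draw a shift $U$ uniformly from $\{0,\dots,2^H-1\}$. Build a tree with root $[-U,2^{H+1}-U]$ by halving intervals until they have length one. Below each interval of length one, attach an infinite path of copies of it.

To *compare* $y$ with position $s$, repeat $\alpha$-tests of $y$ against $x_s$ with error probability $1/64$, keeping a counter that starts at zero. An answer $0$ raises the counter by one. A sign lowers it by one if it is positive. A sign received at counter zero ends the comparison and is its result.

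The search walks on the tree, starting at the root. In a *move*, it compares $y$ with both ends of the current interval, and with the midpoint if the length exceeds one. If the left end gives $+$ and the right end gives $-$, it descends to the half indicated by the midpoint, or to the next copy. Otherwise it goes to the parent. This never happens at the root, whose ends are fictitious.

The search is cut off after exactly $L$ tests, where $L=\Theta(\log D)$ is odd, $L>12H+24$ and $e^{-L/2048}\le D^{-12}$. It returns the median $s(y)$ of the $L$ tested positions.

Call a position $s$ *admissible* for $y$ if all entries before $s$ have score at most $\theta_y+4\alpha$ and all entries after $s$ have score at least $\theta_y-4\alpha$. The admissible positions form an interval. If $X$ is $\alpha$-sorted, they include every $s$ with $|\theta_{x_s}-\theta_y|\le3\alpha$.

**Lemma 5.** *Let $X$ be $\alpha$-sorted.*

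*(a) The position $s(y)$ is admissible with probability at least $1-D^{-12}$.*

*(b) If $V$ members of $X$ have score within $\alpha$ of $\theta_y$, then $\mathbb P(s(y)=s)\le C/(1+V)$ for every $s$.*

*(c) Let $s\in\{1,\dots,m\}$ be inadmissible, and let $V'$ members of $X$ have score in $(\theta_{x_s}+\alpha,\theta_y+\alpha]\cup[\theta_y-\alpha,\theta_{x_s}-\alpha)$. The expected number of tests against $x_s$ is at most $C/(1+V')$.*

*Proof.* Put
$$l=\max\{s:\theta_{x_s}<\theta_y-2\alpha\},\qquad r=\min\{s:\theta_{x_s}>\theta_y+2\alpha\}.$$
Sortedness gives $l<r$, and all positions in $[l,r]$ are admissible. A right $+$ at $s$ implies $s\le l$. A right $-$ implies $s\ge r$.

Call a node *valid* if its interval contains $[l,r]$. The valid nodes form a path from the root. If $r=l+1$, this path ends with $[l,r]$ and its copies, which we call *final*. Otherwise no node is final, and there is a last valid node.

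Let $v^+$ be the parent of $v$ if $v$ is invalid, and its valid child if $v$ is valid. Call a move *faulty* if it is completed and one of its comparisons has a wrong result. A completed non-faulty move from $v$ goes to $v^+$. At a last valid node, $v^+$ is undefined and every completed move is faulty.

For (a), let $F$ be the number of wrong tests. By the Azuma–Hoeffding inequality, $F\le L/32$ with probability at least $1-D^{-12}$. There are at most $F$ faulty moves.

Consider the distance to the set of final nodes, or to the last valid node. It starts at no more than $H+1$. Only faulty moves can increase it, each by one. Each completed non-faulty move from a non-final node decreases it. So at most $H+2+2F$ moves start at non-final nodes.

Inadmissible positions are tested only in those moves. In a comparison with such a position, every answer $0$ is wrong, and the number of tests is at most one plus twice the number of zeros. The number of tests at inadmissible positions is therefore at most $3(H+2+2F)+2F<L/2$. Hence the median is admissible.

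For (b) and (c), consider a comparison whose tests return a sign with probability $\pi$. From zero, its counter leaves and returns with probability $\min\{\pi,1-\pi\}\le1/2$. So it makes at most two tests at counter zero in expectation, and its result is wrong with probability at most $2/64$. Given the past, each move is thus faulty with probability at most $6/64<1/5$.

Condition on $U$, and let $g(v)\le L$ be the expected number of moves started at $v$. Between two non-faulty moves from $v$, the walk must return from $v^+$ to $v$, which is a faulty move. For invalid $v$, such a move is also needed before the first one. Therefore
$$\tfrac45g(v)\le\tfrac15g(v^+)+\mathbb 1\{v\text{ is valid}\},$$
with $g(v^+)=0$ when $v^+$ is undefined. Taking suprema gives $g\le2$. Iterating then gives $g(v)\le2\cdot4^{-d(v)}$, where $d(v)$ is the distance from $v$ to the valid path.

Fix $s$, and put $R=\max\{s,r\}-\min\{s,l\}$. Apart from copies, at most two nodes of length $2^t$ have $s$ as an end or midpoint. The probability over $U$ that there is any is at most $2^{1-t}$. The nearest valid ancestor of such a node $v$, possibly $v$ itself, has length at least $R$. Hence $4^{-d(v)}\le\min\{1,4^t/R^2\}$. Copies of invalid nodes add a factor of at most $4/3$. The expected number of comparisons with $s$ at non-final nodes is thus at most
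$$C\sum_{t\ge0}2^{-t}\min\{1,4^t/R^2\}\le C/R.\tag{2}$$

By sortedness, the $V$ entries in (b) lie strictly between $l$ and $r$. If $V\ge1$, there are no final nodes and $R\ge1+V$. Since $s(y)$ is a tested position, (2) gives (b). The case $V=0$ is trivial.

The $V'$ entries in (c) lie strictly between $s$ and $r$, or strictly between $l$ and $s$. So $R\ge1+V'$. A comparison with an inadmissible position has $\pi\ge63/64$ and takes at most $1/(2\pi-1)\le2$ tests in expectation. Now (2) gives (c). ∎

### A.2. Inserting candidates in phases

Put $M=2^{72}$ and $\alpha_k=16^{-k}\eta/2$. Give every candidate–arm pair an independent *level* in $\{0,1,\dots\}$, which is at least $k$ with probability $M^{-k}$.

The *ideal run* starts with empty lists, above the highest level, and performs phases $k=\dots,2,1$ at all arms in parallel. At the start of phase $k$, an arm has a list $X$ of its candidates of level at least $k$. Its *newcomers* are its candidates of level $k-1$.

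1. Each newcomer $y$ runs the search with $\alpha=\alpha_k$ to get a location $s(y)$. It uses its own shift and an independent delay $\tau$, uniform on $\{0,\dots,L-1\}$. Its $t$-th test is played in batch $\tau+t$. The location of a member of $X$ is its position.
2. One further batch builds a tournament on $X$ and the newcomers. If two locations differ by at least two, the larger wins. Every other pair takes an $\alpha_k$-test with error probability $D^{-14}$, and an answer $0$ is resolved arbitrarily.
3. Sorting by wins gives the new list.

Suppose $X$ is $\alpha_k$-sorted, all locations are admissible, and the tournament tests are right. If $s(y)+2\le s(z)$, an entry between these locations shows that $\theta_y-4\alpha_k\le\theta_z+4\alpha_k$. So the tournament is correct on pairs more than $8\alpha_k$ apart, and the new list is $\alpha_{k-1}$-sorted.

Put $k_0=\lceil\log_2D\rceil$. Some level reaches $k_0$ with probability at most $D^{-70}$. Otherwise there are at most $D^2$ searches and $D^4$ tournament tests. By Lemma 5(a) and a union bound, the following event $\mathcal G$ has probability at least $1-3D^{-10}$: all levels are below $k_0$, all locations are admissible, and all tournament tests are right. On $\mathcal G$, the last lists are $\eta/2$-sorted.

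Call a test in phase $k$ *counted* if its arm's list $X$ is $\alpha_k$-sorted and, for a tournament test, both locations are admissible. On $\mathcal G$ all tests are counted. The counts at different arms are independent.

**Lemma 6.** *Fix an arm and a phase $k$, and put $q=M^{-k}$.*

*(a) The number $Z$ of counted tests at this arm that involve a given candidate $z$ in a given batch satisfies $\mathbb EZ^4\le Cq$.*

*(b) The largest number $S$ of counted tests at this arm in a batch of the phase satisfies $\mathbb E(S-CDq)_+^2\le CDq$.*

*Proof of (a).* Write $\alpha=\alpha_k$. We have $Z=0$ unless $z$ has level at least $k-1$, which has probability $Mq$. Fix such a level. It suffices to show that $\mathbb EZ^4\le C$.

Condition on the list $X$ and, for the tournament batch, on $s(z)$. We may assume that $X$ is $\alpha$-sorted and, for the tournament batch, that $s(z)$ is admissible for $z$. In a search batch we may assume $z\in X$, since otherwise $Z\le1$.

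Every other candidate outside $X$ is independently a newcomer with probability at most $Mq$, and runs an independent search. Hence $Z$ is at most $3$ plus a sum of independent indicators. If $\mu$ is the mean of this sum, the conditional fourth moment of $Z$ is at most $C(1+\mu^4)$. We show that $\|\mu\|_4\le C$.

Consider the part $\mu^+$ of $\mu$ due to candidates with score at least $\theta_z$. The other part is symmetric. For $b\ge0$, let
$$B_b=\{y\ne z: b\alpha\le\theta_y-\theta_z<(b+1)\alpha\},\qquad V_b=|B_b\cap X|,\qquad u_b=q|B_b|.$$
Before conditioning on $X$, the $V_b$ are independent binomials with means $u_b$. Let $G_b$ be the event $\sum_{t=5}^{b-5}V_t\le2$, with an empty sum equal to zero.

Suppose a position within distance one of $s(z)$ is admissible for some $y\in B_b$. Then every member of $X$ with score in $(\theta_z+4\alpha,\theta_y-4\alpha)$ has position $s(z)$ or $s(z)+1$. So $G_b$ holds.

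In the tournament batch, Lemma 5(b) therefore bounds the probability of a counted test between $z$ and a newcomer $y\in B_b$ by $C\mathbb 1_{G_b}/(1+V_b)$.

Now take a search batch. If the position of $z$ is admissible for $y$, the same bound holds, because the proof of Lemma 5(b) bounds the probability of ever testing a given position. If it is inadmissible, then $b\ge3$, and Lemma 5(c) with the random delay gives the bound $C/(L(1+V_2+\dots+V_b))$. In all cases,
$$\mu^+\le C\sum_{b\ge0}\frac{u_b\mathbb 1_{G_b}}{1+V_b}+\frac CL\sum_{b\ge2}\frac{u_b}{1+V_2+\dots+V_b}.$$

Put $\bar u_b=\min\{u_b,1\}$. Since $G_b$ is independent of $V_b$, Minkowski's inequality and Lemma 8 give
$$\|\mu^+\|_4\le C\sum_{b\ge0}\bar u_b\exp\Big(-\frac18\sum_{t=5}^{b-5}\bar u_t\Big)+\frac CL\sum_{b\ge2}\frac{u_b}{1+u_2+\dots+u_b}.$$
Extending the sum in the exponent to $0\le t\le b$ changes that sum by at most 10. The first term is therefore at most $C\int_0^\infty e^{-x/8}dx$. The second is at most $C\log(1+D)/L$. Both are bounded by constants.

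*Proof of (b).* Let $J$ be the number of candidates of level at least $k-1$. Let $Q$ be the number of counted tournament tests between two newcomers. Then $S\le3J+Q$, and $J$ has mean and variance at most $MDq$.

Given the list $X$, the indicators in $Q$ of disjoint pairs are independent. Writing $Z_z$ for the count in (a) in the tournament batch, we get
$$\mathbb E\operatorname{Var}(Q\mid X)\le\sum_z\mathbb EZ_z^2\le CDq.\tag{3}$$

It remains to control $\mathbb E[Q\mid X]$ for $\alpha$-sorted $X$. Order all candidates by score. The members of $X$ cut the others into cells of sizes $\Gamma_0,\dots,\Gamma_m$. Let $A_{ts}$ be the average, over $y$ in cell $t$, of the probability that the search for $y$ returns $s$ and $s$ is admissible for $y$. Set $A_{ts}=0$ for empty cells. Clearly $\sum_sA_{ts}\le1$.

We claim that $\sum_tA_{ts}\le C$. Let $\theta'$ and $\theta''$ be the least and greatest scores of candidates outside $X$ for which $s$ is admissible. Among the members of $X$, only $x_s$ can have score in $(\theta'+4\alpha,\theta''-4\alpha)$. So this range meets at most two cells. The rest of $[\theta',\theta'']$ is covered by eight intervals of length $\alpha$. Such an interval with $V$ members of $X$ meets at most $V+1$ cells. By Lemma 5(b), each candidate in it returns $s$ with probability at most $C/(1+V)$. This proves the claim.

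The conditional expected number of newcomers admissibly located at $s$ is $\lambda_s\le Mq\sum_tA_{ts}\Gamma_t$. By independence and Cauchy–Schwarz,
$$\mathbb E[Q\mid X]\le2\sum_s\lambda_s^2\le Cq^2\sum_t\Gamma_t^2\le Cq^2W,\qquad W:=\sum_t\binom{\Gamma_t+1}2.$$

The variable $W$ counts the nonempty intervals of consecutive candidates that avoid $X$. Hence $\mathbb EW\le D\sum_{t\ge1}(1-q)^t\le D/q$. Disjoint intervals avoid $X$ independently. An interval of $t$ candidates is the union of at most $4t^2$ ordered pairs of overlapping intervals. Thus
$$\operatorname{Var}W\le4D\sum_{t\ge1}t^2(1-q)^t\le8D/q^3.$$
Consequently,
$$S\le CDq+3(J-\mathbb EJ)+(Q-\mathbb E[Q\mid X])+Cq^2(W-\mathbb EW).$$
By (3) and the two variance bounds, each of the last three terms has second moment at most $CDq$. ∎

### A.3. The procedure RANK

Put $\Lambda_k=C_0D2^{-9k}=C_0Dq^{1/8}$, where $C_0$ is a large constant. A *capped run* follows the ideal run with three changes:

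- It is abandoned if some level reaches $k_0$.
- An arm is dropped if a batch of phase $k$ asks it for more than $\Lambda_k$ tests.
- The run is abandoned if such a batch asks a player for more than $\Lambda_k$ tests.

Affected arms return arbitrary lists. By scheduling, the tests of a capped run always take at most
$$C\sum_{k\ge1}\Lambda_k\alpha_k^{-2}\log D=O\Big(D\eta^{-2}\log D\sum_{k\ge1}2^{-k}\Big)=O(D\eta^{-2}\log D)$$
rounds. Beforehand, each player draws and announces its levels (truncated at $k_0$), shifts and delays. These are $O(n\log D)$ bits per player and take $O(D\log D)$ rounds in all. Everyone can then compute the same schedule from the public outcomes.

Consider counted tests in the ideal run. For large $C_0$, Lemma 6(b) shows that a fixed arm exceeds $\Lambda_k$ during phase $k$ with probability at most $Cq^{3/4}/(C_0^2D)$.

A player's load in a batch is a sum of at most $D$ independent nonnegative integer variables, each as in Lemma 6(a). It has mean at most $CDq$ and fourth central moment at most $CD^2q$. So it exceeds $\Lambda_k$ with probability at most $Cq^{1/2}/(C_0^4D^2)$.

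Sum over the phases, the at most $D$ players and the at most $2L$ batches per phase, and add the probability that $\mathcal G$ fails. For large $C_0$, a capped run fails to give a fixed arm an $\eta/2$-sorted list with probability at most
$$3D^{-10}+\frac{C\log D}{C_0^2D}\le\frac1{4\sqrt D}.$$

RANK makes $R=\lceil4\log(D^2/\xi)/\log D\rceil$ independent capped runs. At each arm, it orients every pair by majority over the runs and sorts by wins. At least half of the runs fail for a fixed arm with probability at most $2^R(4\sqrt D)^{-R/2}=D^{-R/4}\le\xi/D^2$. At most $D^2$ arms have candidates, so all resulting lists are $\eta$-sorted with probability $1-\xi$. The total time is $O(RD\eta^{-2}\log D)=O(D\eta^{-2}\log(D/\xi))$. ∎

## Appendix B. Proof of Theorem 2

**The core market.** Let $g=3h$ and $\lambda=5\epsilon_0\le1/(4\kappa^2)$. For $j\in\mathbb Z_g$ and $i\in\{1,\dots,h\}$, take arms $a_j,b_j,f_i$ and players $u_j,v_j,c_i$. This uses $7h$ participants on each side. The rankings begin as follows and are completed in any fixed way:
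$$u_j:\ a_j,b_j;\qquad v_j:\ b_j,a_j;\qquad c_i:\ a_{3i},a_{3i+1},\dots,a_{3i+g-1},f_i.$$
At $a_j$, player $v_j$ has weight $2$ and every $c_i$ has weight $1-\lambda$. At $b_j$, player $u_j$ has weight $2$. All other weights of core players are $1$.

A *planting* is an injective partial map $\sigma$ from $\{1,\dots,h\}$ to $\mathbb Z_g$. In market $\sigma$, the weight of $c_i$ at $a_{\sigma(i)}$ is raised to $1+\lambda$.

The true run has the following form, by induction on the steps. Player $c_i$ is rejected at once by each $a_j$ with $j\ne\sigma(i)$. At $j=\sigma(i)$ it displaces $u_j$. In the next step $u_j$ displaces $v_j$ at $b_j$, and in the step after that $v_j$ displaces $c_i$ at $a_j$.

So until it reaches $f_i$, player $c_i$ proposes at step $t$ to $a_{3i+t-1-d}$ for some $d\in\{0,1,2\}$. In particular, no two of these players meet. Player $c_i$ reaches $f_i$ at a step $t_i\in\{g+1,g+3\}$. In $m^*$, player $u_j$ is matched to $b_j$ exactly when $j$ is in the image of $\sigma$.

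**The other participants.** Add $K-7h$ arms. Add $n-7h$ players of weight $1$, each ranking a different new arm first. If $N\le K$, the market is complete.

If $N>K$, arrange all arms on a cycle with $f_i$ at place $3i$. The remaining $N-K$ players are *drifters*, each ranking the arms in cyclic order from its starting place. Class 1 consists of $\min\{h,N-K\}$ drifters starting at distinct arms $f_i$. Split the others into classes $2,\dots,\kappa$, with distinct starting places within each class. Drifters of class $r$ have weight $(\kappa+1-r)\lambda$ at every arm.

Every arm always has a proposer that is not a drifter, except for $f_i$ before step $t_i$. Classes above 1 are nonempty only if class 1 occupies every $f_i$. Their members are therefore always rejected and advance in lockstep.

The class 1 drifter from $f_i$ is at place $3i+(t-t_i)_+$ at step $t$, as long as it is active. Indeed, it reaches another arm $f_{i'}$ no earlier than step $g+4$, so it is never kept again. Since the $t_i$ differ by at most two, drifters of the same class never meet.

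Thus each proposer set consists of at most two non-drifters and some drifters of distinct classes. Its weights are at least $\lambda$, differ pairwise by at least $\lambda$, and sum to less than $4$. So $\epsilon\ge\lambda/4>\epsilon_0$.

To make all weights at each arm distinct, multiply them by factors close to $1$, using the same factors for every planting. The runs do not change, and all the markets lie in $\mathcal C(\epsilon_0)$.

**Proof of (i).** Let $\mathbb P_\sigma$ be the law of the first $T$ rounds in market $\sigma$, including the algorithm's randomness. Choose a planting $\sigma$ with full domain and an index $i$, uniformly and independently. Let $\sigma'$ be $\sigma$ with $i$ removed from its domain.

Given $(i,\sigma')$, the value $\sigma(i)$ is uniform on $2h+1$ indices. Player $c_i$ makes at most $T$ proposals. The two markets differ in one score, by $\log\frac{1+\lambda}{1-\lambda}\le8\lambda/3$. Lemma 9(a) gives
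$$\mathbb E\,\mathrm{KL}(\mathbb P_{\sigma'}\|\mathbb P_\sigma)\le\frac{\lambda^2T}{2h+1}.$$

Let $E_{\sigma,i}$ be the event that the algorithm outputs the correct matching for $\sigma'$ within $T$ rounds. Then $\mathbb P_{\sigma'}(E_{\sigma,i})\ge3/4$. For fixed $\sigma$, these $h$ events are disjoint, and each is an error in market $\sigma$. Hence $\mathbb E\,\mathbb P_\sigma(E_{\sigma,i})\le\delta/h$. By Lemma 9(b) and Jensen's inequality,
$$\frac{\lambda^2T}{2h+1}\ge\frac34\log\frac h\delta-\log2\ge\frac14\log\frac h\delta.$$
Substituting $\lambda=5\epsilon_0$ proves (i).

**Proof of (ii).** Take $\lambda=1/(4\kappa^2)$ and the empty planting. Reset the weight of $c_1$ at $a_0$ to $e^t$ times that of $u_0$, and call the resulting law $\mathbb P_t$. For small $t\ne0$, this market lies in $\mathcal C(|t|/5)$. Its matching $m^*$ pairs $u_0$ with $b_0$ exactly when $t>0$.

Suppose, for a contradiction, that $T(t/5)\le S(t):=t^{-2}\log\log(1/t)$ for all small $t>0$. Let $A_s$ be the event that the algorithm stops within $s$ rounds and pairs $u_0$ with $b_0$. By Lemma 9,
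$$|\mathbb P_t(A_s)-\mathbb P_0(A_s)|\le|t|\sqrt s/4.$$
Letting $t\uparrow0$ gives $\mathbb P_0(A_s)\le1/4$ for every $s$. For small $t>0$, it follows that $\mathbb P_t(A_{t^{-2}})\le1/2$. So the event $E_t=A_{S(t)}\setminus A_{t^{-2}}$ has $\mathbb P_t(E_t)\ge1/4$. Applying Lemma 9 again,
$$\frac14\log\frac1{\mathbb P_0(E_t)}-\log2\le\frac18\log\log\frac1t,\qquad\text{so}\qquad\mathbb P_0(E_t)\ge\frac1{16\sqrt{\log(1/t)}}.$$
For $t_k=e^{-k^2}$ and large $k$, the events $E_{t_k}$ are disjoint, because $S(t_k)\le t_{k+1}^{-2}$. Their probabilities under $\mathbb P_0$ are at least $1/(16k)$. These have an infinite sum, a contradiction. ∎

## Appendix C. Technical lemmas

**Lemma 7** (Dvoretzky–Kiefer–Wolfowitz inequality [18]). *The empirical distribution function $\hat F$ of $t$ independent samples from $F$ satisfies $\mathbb P(\sup|\hat F-F|>x)\le2e^{-2tx^2}$.*

**Lemma 8.** *If $V$ is binomial with mean $u$, then $\|1/(1+V)\|_4\le C/(1+u)$ and $\mathbb P(V\le2)\le4e^{-u/2}$.*

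*Proof.* The first bound follows from the Chernoff bound $\mathbb P(V\le u/2)\le e^{-u/8}$. The second follows from Markov's inequality and $\mathbb E2^{-V}\le e^{-u/2}$. ∎

**Lemma 9.** *(a) Suppose two markets differ only in the score of one player at one arm, by $\beta$. Let $\mathbb P,\mathbb Q$ be the laws of an algorithm over a fixed number of rounds, and let $\nu$ count that player's proposals to that arm. Then $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\beta^2\,\mathbb E_{\mathbb P}\nu/8$.*

*(b) For every event $E$, $\mathrm{KL}(\mathbb P\|\mathbb Q)$ is at least $\mathbb P(E)\log(1/\mathbb Q(E))-\log2$, and at least $2(\mathbb P(E)-\mathbb Q(E))^2$.*

*Proof.* Consider a round in which the player proposes to the arm and wins with probability $\pi$ under $\mathbb P$. Its divergence is $\log(1-\pi+\pi e^\beta)-\pi\beta$, which is at most $\beta^2/8$ by Hoeffding's lemma. Other rounds contribute nothing, so the chain rule gives (a). Part (b) consists of data processing applied to $\mathbb 1_E$, and Pinsker's inequality. ∎

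## References

[1] F. Kong, X. Zhang, X. Huang, L. Zhang, S. Li, Bandit learning in matching markets with relative feedback, Theor. Comput. Sci. 1071 (2026) 115846.

[2] D. Gale, L.S. Shapley, College admissions and the stability of marriage, Am. Math. Mon. 69 (1962) 9–15.

[3] L.T. Liu, H. Mania, M.I. Jordan, Competing bandits in matching markets, AISTATS, 2020.

[4] H. Hosseini, S. Roy, D. Zhang, Putting Gale & Shapley to work: guaranteeing stability through learning, NeurIPS, 2024.

[5] T. Pagare, A. Bandyopadhyay, S. Juneja, Optimal algorithms for bandit learning in matching markets, arXiv:2509.14466.

[6] A. Athanasopoulos, A.-M. George, C. Dimitrakakis, Probably correct optimal stable matching under two-sided uncertainty, arXiv:2607.04824.

[7] B. Rastegari, A. Condon, N. Immorlica, R. Irving, K. Leyton-Brown, Reasoning about optimal stable matchings under partial information, EC, 2014.

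[8] L.W. Liu, Z. Wang, J. Etesami, S. Li, Islands of stability: tractable lattice structures for no-regret learning of super-stable matchings, arXiv:2611.37236.

[9] E. Bampis, K. Dogeas, T. Erlebach, N. Megow, J. Schlöter, A. Trehan, Competitive query minimization for stable matching with one-sided uncertainty, arXiv:2407.10170.

[10] M. Falahatgar, A. Jain, A. Orlitsky, V. Pichapati, V. Ravindrakumar, The limits of maxing, ranking, and preference learning, ICML, 2018.

[11] F. Chierichetti, M. Giacchini, R. Kumar, S. Lattanzi, A. Panconesi, E. Tani, A. Tomkins, Learning multinomial logits in $O(n\log n)$ time, arXiv:2601.04423.

[12] U. Feige, P. Raghavan, D. Peleg, E. Upfal, Computing with noisy information, SIAM J. Comput. 23 (1994) 1001–1018.

[13] B. Geissmann, S. Leucci, C.-H. Liu, P. Penna, Optimal sorting with persistent comparison errors, arXiv:1804.07575.

[14] M. Ajtai, V. Feldman, A. Hassidim, J. Nelson, Sorting and selection with imprecise comparisons, arXiv:1501.02911.

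[15] F.T. Leighton, B.M. Maggs, S.B. Rao, Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps, Combinatorica 14 (1994) 167–186.

[16] E. Kaufmann, O. Cappé, A. Garivier, On the complexity of best-arm identification in multi-armed bandit models, J. Mach. Learn. Res. 17 (2016) 1–42.

[17] R.H. Farrell, Asymptotic behavior of expected sample size in certain one sided tests, Ann. Math. Stat. 35 (1964) 36–72.

[18] P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, Ann. Probab. 18 (1990) 1269–1283.
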